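# The Round Complexity of Parallel AI Agent Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that edit a shared artifact in parallel can invalidate one another's work. Li, Demidovich, and Richtárik showed that verified merging of exact block updates reaches relative error $\varepsilon$ in $O(\chi_f\mu^{-1}\log(1/\varepsilon))$ rounds. Here $\chi_f$ is the fractional chromatic number of the dependency graph and $\mu$ is a block error-bound constant. Their tightness result concerns a single merge, so it leaves open whether speculation, branching, conflict repair, or additional agents give faster convergence.

We prove that, in the worst case, they give at most a constant factor. On every connected graph, every protocol needs $\Omega(\chi_f\mu^{-1}\log(1/\varepsilon))$ rounds, even with arbitrarily many agents that report the value of every possible edit to their block. As $\mu\to0$, the optimal leading constant lies between $\chi_f-1$ and $\chi_f$. On perfect graphs it is exactly the chromatic number minus one. For agents that rewrite $s$ blocks jointly, it remains at least $\chi_f/s-1$.

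For heterogeneous, unreliable teams with a token budget, we determine the optimal rate up to a factor that tends to two as $\mu\to0$. In particular, $n$ agents of quality $\eta$ on $m$ blocks need $\Theta((\chi_f+m/n)(\mu\eta)^{-1}\log(1/\varepsilon))$ rounds. The earlier guarantee has the product of $\chi_f$ and $m/n$ in place of their sum.

## 1 Introduction

A team of AI agents saves time only if work done concurrently ends up in the final artifact. Conflicts stand in the way, because two edits that each help may fail when applied together. A coordinator can avoid them by accepting only edits to unrelated components, but it then discards most of the work on a strongly coupled task.

For example, suppose that two agents repair neighboring modules and their edits conflict. The coordinator need not discard either edit. It can keep two branches, or ask a third agent to adapt one edit to the other. It can also accept both, let everyone continue on the broken program, and resolve many conflicts together at the end. Each option might recover later what a single merge loses.

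Li, Demidovich, and Richtárik [1] determined what a single merge loses. Selecting among the proposals retains a $1/\chi_f$ fraction of their total gain, and no larger fraction can be guaranteed. However, their extremal instance is solved to optimality by one merge, so it does not limit the rate of convergence.

We study the *round complexity* of collaboration: the number of rounds of agent work that the best protocol needs to reach a given error. Our main result is that the fractional chromatic number governs this quantity for all protocols. We then identify the leading constant and extend the analysis to general teams.

**Contributions.**

- We prove that the round complexity is $\Theta(\chi_f\mu^{-1}\log(1/\varepsilon))$ on every connected dependency graph. The lower bound allows randomization, arbitrarily many agents, arbitrary base artifacts, and free verification. The hard objectives have bounded pairwise factors and satisfy the error bound everywhere (Sections 2–3).
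- We determine the leading constant as $\mu\to0$ to within an additive one, and exactly whenever the fractional and ordinary chromatic numbers agree. We also bound the benefit of agents that edit several blocks at once (Section 4).
- We characterize the optimal rate of an arbitrary team by a one-round quantity, which we call its capacity. This yields an allocation rule that is optimal up to a constant among all protocols. It improves the guarantee of [1] by up to a factor of order $\chi_f$ (Section 5).

**Related work.** The closest work is [1], together with Ilin and Richtárik [2], who prove linear convergence of verified merging with an ordinary coloring. Both build on parallel coordinate descent [3, 4]. Ilin and Richtárik leave open whether their corrected local search admits acceleration of the ProxSkip type. Our bound excludes any worst-case improvement of the factor $1/\mu$ in the number of rounds, even with exact corrections and unlimited local search.

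Recent agent systems use the mechanisms in our example. SpecLM lets agents build on unfinished drafts [5], and CoAgent repairs conflicting work in place [6]. Both report speedups on practical workloads. Our results are worst-case statements. They show that a guarantee beyond coloring needs assumptions other than the dependency graph and the error bound.

Revealing a hidden chain one link per round is a standard lower-bound technique in parallel optimization [7, 8], and Lemma 2 is a discrete version of it. The alternating counters of Section 5 resemble the chain split between machines in [9]. Local search with few rounds has been studied when the graph is the search space itself [10] or a communication network [11]. In our model the coordinator sees the whole artifact, and the graph restricts only the factors of the objective. The difficulty is to keep the total available gain large at *every* artifact while only a $1/\chi_f$ share can be collected per round.

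Our constructions also borrow logical clocks [12], local balancing against a convex potential [13], and random encodings [14]. Lemma 3 appears in Zhu's work on fractional coloring [15]. Barbosa and Gafni [16] relate multicolorings to concurrency when neighbors are forbidden to act together. Here no such restriction is placed on the protocol.

## 2 Problem Formulation

**Blocks and objective.** We follow the notation of [1]. An artifact is $x=(x_b)_{b=1}^m\in\mathcal X=\prod_b\mathcal X_b$, where each $\mathcal X_b$ is finite. For a loss $F:\mathcal X\to\mathbb R$, let

$$F^\star=\min F,\qquad \Delta(x)=F(x)-F^\star,\qquad D_b(x)=F(x)-\min_{y\in\mathcal X_b}F(x_{-b},y).$$

**Dependency structure.** Throughout, $G$ is a connected graph on $[m]$ with $m\ge2$. Its chromatic number is $\chi$ and its fractional chromatic number is $\chi_f\geq 2$.

**Assumption 1 (Dependency structure).** $F$ is a sum of factors, each depending only on the blocks of a clique of $G$.

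We call $F$ *pairwise* if each factor depends on at most two blocks. Under Assumption 1, the gains of edits on an independent set add exactly.

By the definition of $\chi_f$, there is a random independent set $J$ with $\Pr(b\in J)\ge1/\chi_f$ for all $b$. By linear programming duality, there are rational weights $w_b\ge0$ such that

$$w([m])=1,\qquad w(I)\le 1/\chi_f\quad\text{for every independent set } I,\tag{1}$$

where $w(S)=\sum_{b\in S}w_b$. We fix such $J$ and $w$.

**Assumption 2 (Block error bound).** For every $x\in\mathcal X$, we have $\sum_bD_b(x)\ge\mu\Delta(x)$.

In [1] this is required only along the trajectory. Requiring it everywhere makes our lower bounds stronger. Each of our objectives is nonnegative and satisfies

$$\sum_bD_b(x)\ge\mu F(x)\qquad\text{for all }x.\tag{2}$$

Evaluating (2) at a minimizer gives $F^\star=0$, so (2) implies Assumption 2.

**Protocols and agents.** A *$K$-round protocol* knows $G$, $\mu$, $\mathcal X$, and an initial artifact $x^0$. It may use randomness and unlimited computation.

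- In each round it submits a batch of agent calls and then receives the answers. Each call has its own base artifact, which may be any element of $\mathcal X$.
- Before, between, and after the rounds, it may evaluate $F$ adaptively. Evaluations do not count as rounds.
- It finally outputs any $\hat x\in\mathcal X$.

The total number of calls and evaluations is at most $Q$. This number is arbitrary, but it is fixed before the search space. Some such bound is necessary to exclude enumeration of $\mathcal X$. Branching, rollback, reuse of old proposals, and edits written by the coordinator are all allowed.

We consider three kinds of agent.

- An *exact agent* receives $(x,b)$ and returns a minimizer of $F(x_{-b},\cdot)$.
- An *exhaustive agent* returns the whole function $F(x_{-b},\cdot)$. It can simulate any agent that learns about $F$ by trying edits to one block.
- An *$s$-block agent* receives $x$ and a set $S$ of at most $s$ blocks. It returns the first minimizer of $F(x_{-S},\cdot)$ in a fixed order.

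Let $K_s(G,\mu,\varepsilon)$ be the least $K$ for which, for some $Q$, a protocol with exhaustive and $s$-block agents ensures $\mathbb E\Delta(\hat x)\le\varepsilon\Delta(x^0)$ on every instance satisfying Assumptions 1–2.

**Proposition 1 (Coloring guarantees).** *With $m$ exact agents, each of the following can be ensured in $K\ge1$ rounds:*

$$\Delta(\hat x)\le\Big(1-\frac{\mu}{\chi_f}\Big)^K\Delta(x^0),\qquad \Delta(\hat x)\le\Big(1-\frac{\mu}{\chi-1}\Big)^{K-1}\Delta(x^0).$$

*Proof.* The first bound is from [1]: the best set in the support of $J$ gains at least $\sum_bD_b/\chi_f$.

For the second, fix a proper $\chi$-coloring and always update the class with the largest gain. After an update, $D_b=0$ on the updated class. From the second round on, one of the other $\chi-1$ classes therefore gains at least $\mu\Delta/(\chi-1)$. ∎

## 3 The Coloring Barrier for Arbitrary Protocols

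Our first hard objective gives each block a version number. Neighbors must have different versions, and a version can be discovered only from the one before it. The largest known version therefore grows by at most one per round. However, the versions form a coloring, so many blocks must lag behind a neighbor by order $\chi_f$ versions. Each of these blocks can gain by catching up, and this supplies the error bound.

**Two lemmas.** The first lemma limits what a protocol can learn. Let $\sigma=(\sigma_1,\dots,\sigma_T)$ be a uniformly random sequence of *keys* from a finite alphabet $\Sigma$. Consider objectives $F_\sigma$ with a common search space and initial artifact, and suppose each artifact contains at most $m$ guesses for each key. Call an artifact *$a$-blind* if none of its guesses for a key $\sigma_\tau$ with $\tau>a$ is correct.

**Lemma 2 (Hidden keys).** *Let $T\ge sK$ and suppose that:*

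1. *for $a\le sK$, the value $F_\sigma(x)$ at an $a$-blind $x$ can be computed from $x$ and $\sigma_1,\dots,\sigma_a$;*
2. *for $a\le s(K-1)$, the answer to a call with an $a$-blind base can be computed from the call and $\sigma_1,\dots,\sigma_{a+s}$.*

*Then the output of any $K$-round protocol is $sK$-blind with probability at least $1-(Q+1)mT/|\Sigma|$.*

*Proof.* Simulate the protocol as follows. When $k$ rounds have been completed, answer all requests by the two computations above with $a=sk$, whether or not the artifacts are blind.

An artifact submitted or output at this stage depends only on the protocol's randomness and on $\sigma_1,\dots,\sigma_{sk}$. It thus fails to be $sk$-blind with probability at most $mT/|\Sigma|$. There are at most $Q+1$ such artifacts in total. If none fails, the simulation coincides with the real run. ∎

The second lemma concerns the weights in (1). Write $N[I]$ for $I$ together with its neighbors.

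**Lemma 3 (Neighborhood weight [15]).** *Every independent set $I$ satisfies $w(I)\le w(N[I])/\chi_f$.*

*Proof.* The set $I\cup(J\setminus N[I])$ is independent. Taking its expected weight gives $w(I)+(1-w(N[I]))/\chi_f\le1/\chi_f$. ∎

**Theorem 4 (Coloring barrier).** *Let $\mu\in(0,1/4]$, $K,Q\ge1$, and $\delta\in(0,1)$. There is a random pairwise objective satisfying Assumptions 1–2, with factors valued in $[0,3]$ and $\Delta(x^0)=1$, on which every $K$-round protocol with exhaustive agents has*

$$\Delta(\hat x)\ge\exp\Big(-4\mu-\frac{8\mu K}{\chi_f}\Big)$$

*with probability at least $1-\delta$.*

*Proof.* **Construction.** Put $T=K+1$, $d=\lfloor\chi_f/2\rfloor$, and $\gamma=4\mu/(d+1)$, so that $\gamma\le8\mu/\chi_f$. Take $|\Sigma|\ge(Q+1)mT/\delta$. Define

$$\varphi(0)=1,\qquad \varphi(t)=e^{-\gamma(d+t)}\quad(0<t<T),\qquad\varphi(T)=0.$$

Block $b$ stores a string $z_b$ over $\Sigma$ of length $t_b\le T$, and a pointer to a neighbor $r_b$. The $\tau$th symbol of $z_b$ is its guess for $\sigma_\tau$. There are two kinds of check.

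- The *support check* of $b$ passes if $z_b=\sigma_1\cdots\sigma_{t_b}$ and $z_{r_b}$ begins with $\sigma_1\cdots\sigma_{t_b-1}$. The second condition is empty for $t_b\le1$.
- The *collision check* of an edge $bc$ fails if $z_b=z_c$ and $0<t_b<T$.

Let $V(x)$ count the failed checks, and set

$$F(x)=\sum_bw_b\varphi(t_b)+3V(x).$$

A support check splits into one edge factor for each value of the pointer, so $F$ is pairwise. In $x^0$ all strings are empty, and $F(x^0)=1$.

**Error bound when a check fails.** Let $h_b$ be the greatest length of a common prefix of $\sigma$ and the string of a neighbor of $b$. To *rebase* $b$, point to such a neighbor and write the prefix of $\sigma$ of length $\min\{h_b+1,T\}$.

After this edit, the support check of $b$ and all collision checks at $b$ pass. A neighbor $c$ whose support check passed before has $t_c\le h_b$, so its check still passes. The first sum in $F$ rises by at most $w_b$. Hence, if $V\ge1$,

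$$\sum_bD_b\ge3V-1\ge\frac{3V+1}{2}\ge \frac F2.$$

**Error bound when all checks pass.** Now every string is a prefix of $\sigma$, and $h_b$ is the largest length at a neighbor. Put $t_b'=\max\{t_b,\min\{h_b+1,T\}\}$. Rebasing, or leaving the block unchanged, shows that

$$\sum_bD_b\ge\Gamma:=\sum_bw_b\big(\varphi(t_b)-\varphi(t'_b)\big).$$

Let $I$ be independent and let $\theta<T$. If $t'_b\le\theta$, then $b$ and all its neighbors have length at most $\theta$. Lemma 3 gives

$$w(\{b\in I:t_b'\le\theta\})\le \frac{w(\{c:t_c\le\theta\})}{\chi_f}.$$

Multiplying by $\varphi(\theta)-\varphi(\theta+1)\ge0$ and summing over $0\le\theta<T$ yields

$$\sum_{b\in I}w_b\varphi(t'_b)\le \frac F{\chi_f}.\tag{3}$$

Let $S=\{b:t_b>0,\ t_b'<T,\ t_b'\le t_b+d\}$. Adjacent $b,c\in S$ satisfy $t_c+1\le t_b'\le t_b+d$, and symmetrically. Their collision check passes, so $0<|t_b-t_c|<d$. The residues of $t_b$ modulo $d$ therefore split $S$ into $d$ independent sets. By (3),

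$$\sum_{b\in S}w_b\varphi(t_b')\le \frac{dF}{\chi_f}\le \frac F2.$$

For $b\notin S$, the definition of $\varphi$ gives $\varphi(t_b)\ge e^{\gamma(d+1)}\varphi(t_b')\ge(1+4\mu)\varphi(t_b')$. Since $\sum_bw_b\varphi(t_b')=F-\Gamma$, we obtain

$$\Gamma\ge4\mu\sum_{b\notin S}w_b\varphi(t_b')\ge4\mu\Big(\frac F2-\Gamma\Big).$$

Thus $\Gamma\ge2\mu F/(1+4\mu)\ge\mu F$, which proves (2).

**Progress of a protocol.** Let $x$ be $a$-blind. The support check of a block with length above $a$ fails, and all other checks involve only $\sigma_1,\dots,\sigma_a$.

Now replace block $b$ by any value. The preceding statement still holds for the support checks of the other blocks. The support check of $b$ fails if its new length is at least $a+2$, because no neighbor has the correct symbol in position $a+1$. Otherwise it involves only $\sigma_1,\dots,\sigma_{a+1}$.

Lemma 2 therefore applies with $s=1$, and $\hat x$ is $K$-blind with probability at least $1-\delta$. In that case either a check fails or all lengths are at most $K$. Either way, $F(\hat x)\ge\varphi(K)\ge e^{-4\mu-\gamma K}$. ∎

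The block values have $O(K\log((Q+1)m(K+1)/\delta))$ bits. Thus even exponentially many agents do not help on artifacts of polynomial size.

**Corollary 5 (Round complexity).** *For $\mu\le1/4$ and $\varepsilon\le e^{-2}$,*

$$\frac{\chi_f}{16\mu}\ln\frac1\varepsilon\le K_1(G,\mu,\varepsilon)\le\Big\lceil\frac{\chi_f}{\mu}\ln\frac1\varepsilon\Big\rceil.$$

*Proof.* Let $\delta\to0$ in Theorem 4 and use $4\mu\le\frac12\ln(1/\varepsilon)$. The upper bound is Proposition 1. ∎

## 4 Sharp Rates and Larger Agents

Corollary 5 leaves the leading constant open. It also restricts each agent to one block, whereas an agent that resolves a conflict may rewrite several. A second construction addresses both points.

**Theorem 6 (Sharp barrier).** *Let $s$ be an integer with $1\le s<\chi_f$, and let $\delta\in(0,1)$. There is $\mu_0=\mu_0(G,s,\delta)>0$ with the following property. For all $\mu\in(0,\mu_0]$ and $K,Q\ge1$, there is a random pairwise objective satisfying Assumptions 1–2, with $\Delta(x^0)=1$, on which every $K$-round protocol with exhaustive and $s$-block agents has*

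$$\Delta(\hat x)\ge\exp\Big(-(1+\delta)\frac{\mu sK}{\chi_f-s}\Big)$$

*with probability at least $1-\delta$.*

The proof is in Appendix A. Blocks earn tokens by claiming numbered slots. Neighbors cannot share a slot, and only $s$ new slots can be discovered per round. The objective rewards spreading the tokens evenly over a spanning tree, which lets a sum of edge factors behave like a function of the global token count. When the tokens are balanced, all blocks outside an $s$-colorable set can gain by claiming another slot.

**Corollary 7 (Leading constant).** *Fix $G$ and $\varepsilon\in(0,1)$. As $\mu\to0$,*

$$\chi_f-1-o(1)\le\frac{\mu K_1(G,\mu,\varepsilon)}{\ln(1/\varepsilon)}\le\min\{\chi_f,\chi-1\}+o(1).$$

*In particular, if $\chi_f=\chi$, as for every perfect graph, then*

$$K_1(G,\mu,\varepsilon)=(1+o(1))\,\frac{\chi-1}{\mu}\ln\frac1\varepsilon.$$

*For $1\le s\le m$,*

$$\frac{\chi_f}{s}-1-o(1)\le\frac{\mu K_s(G,\mu,\varepsilon)}{\ln(1/\varepsilon)}\le\frac ms+o(1).$$

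*Proof.* The lower bound is trivial for $s\ge\chi_f$. Otherwise, Theorem 6 shows that a successful protocol has $\varepsilon\ge(1-\delta)\exp(-(1+\delta)\mu sK/(\chi_f-s))$. Let $\mu\to0$ and then $\delta\to0$.

The first upper bound is Proposition 1. For the last, note that $s$ successive greedy updates touch at most $s$ blocks and multiply the gap by at most $(1-\mu/m)^s$. Calling an agent on every $s$-set and keeping the best answer does at least as well in one round. ∎

On complete graphs $\chi_f=m$, so the dependence on $s$ in Theorem 6 cannot be improved in general.

## 5 Optimal Work and Cost Allocation

Real teams are limited in size, and their members differ in cost and reliability. We now determine the best rate that a given team can guarantee.

**Teams.** A team has a finite family of assignments. An assignment $\mathcal M$ is a set of agent–block pairs and has token cost $C(\mathcal M)$. Several agents may share a block. In each round, the protocol chooses an assignment and a base for each of its calls.

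Qualities $\xi_{ib}\in[0,1]$, for $(i,b)\in\mathcal M$, are then drawn afresh from a joint law that depends only on $\mathcal M$. Agent $i$ returns a value of block $b$ that improves its base $x$ by at least $\xi_{ib}D_b(x)$. We write $\xi_b$ for the largest quality on block $b$, with $\xi_b=0$ if the block is unassigned.

A protocol is *affordable* if its expected total cost is at most $Kb_0$. Let $\mathcal P$ be the set of distributions over assignments with expected cost at most $b_0$, and assume it is nonempty. For a probability vector $u$ on $[m]$, define

$$U(p,u)=\sum_{\mathcal M}p_{\mathcal M}\,\mathbb E\Big[\max_{I\text{ independent}}\sum_{b\in I}u_b\xi_b\ \Big|\ \mathcal M\Big],\qquad \rho=\max_{p\in\mathcal P}\min_uU(p,u).\tag{4}$$

We call $\rho$ the *capacity* of the team on $G$. Although it is defined by a single round, it controls all multi-round protocols.

**Theorem 8 (Capacity of a team).** *Let $\mu\in(0,1)$ and $K\ge1$.*

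1. *Under Assumptions 1–2, an affordable protocol ensures $\mathbb E\Delta(\hat x)\le(1-\mu\rho)^K\Delta(x^0)$.*
2. *For all $Q$ and $\delta>0$, there are a random pairwise objective satisfying Assumptions 1–2, with $\Delta(x^0)=1$, and agents of the prescribed qualities, such that every affordable protocol has*
$$\mathbb E\Delta(\hat x)\ge(1-\mu)^{2\rho K}-\delta.$$

*Proof.* **Upper bound.** In each round, draw an assignment from a maximizer in (4) and give all agents the current artifact. Verify each proposal alone, keep the best one for each block, and apply an independent set of largest total gain. Taking $u$ proportional to $(D_b)_b$ shows that the expected gain is at least $\rho\sum_bD_b\ge\mu\rho\Delta$.

**Construction.** The function $U$ is linear in $p$ and convex in $u$. By the minimax theorem, some $u$ satisfies $U(p,u)\le\rho$ for all $p\in\mathcal P$. Fix this $u$. Round all qualities up to multiples of $1/\nu$, for a large integer $\nu$. This only strengthens the agents, and it raises $U$ by at most $1/\nu$.

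Put $q=1-\mu$, $T=2K+2$, and $B=2+2mq^{-T}$. Let $\varphi(t)=q^t$ for $t<T$ and $\varphi(t)=0$ otherwise. Then $\varphi(t+h)\le q^h\varphi(t)$ for $h\ge0$.

Choose for each block $b$ a neighbor, called its *reviewer*. The artifact has the following fields, all initially empty or zero.

- Block $b$ stores a *draft* $(L_b,t_b)$. Here $L_b\subseteq[K]$ is a set of round stamps, and $t_b\in[0,T]$ is a multiple of $1/\nu$.
- The reviewer of $b$ stores a *copy* $(\bar L_b,\bar t_b)$ of the same type.
- For each neighbor $c$, block $b$ stores a counter $v_{bc}\in\{0,\dots,T\}$.

The draft is *consistent* if $\bar L_b\subseteq L_b$ and $\bar t_b\le t_b\le\bar t_b+1$. An edge $bc$ has a *collision* if $L_b\cap L_c\neq\emptyset$. Set $F=\sum_bf_b+\sum_{bc\in E(G)}g_{bc}$, where

$$f_b=\begin{cases}u_b\,\varphi(t_b+\bar t_b)&\text{if the draft is consistent},\\B&\text{otherwise},\end{cases}$$

$$g_{bc}=2q^{-T}\,\varphi\big(\min\{v_{bc},v_{cb}\}+\mathbf 1[v_{bc}\ne v_{cb}]\big)\,\mathbf 1[L_b\cap L_c\ne\emptyset].$$

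This objective is pairwise, and $F(x^0)=1$.

**Error bound.** For each positive factor we exhibit edits whose gains sum to at least a $\mu$ fraction of that factor. Each edit changes only fields that occur in no other factor. Edits at the same block can therefore be combined, and (2) follows.

- If the draft of $b$ is inconsistent, the reviewer replaces the copy by the draft. The gain is at least $B-1\ge\mu B$.
- If it is consistent, let $h=t_b-\bar t_b$. The reviewer can raise $\bar t_b$ by $h$. Block $b$ can raise $t_b$ by $1-h$, which stays in range because $t_b+\bar t_b<T$. The two gains sum to at least $(2-q^h-q^{1-h})f_b$. This is at least $(1-q)f_b$, since $(1-q^h)(1-q^{1-h})\ge0$.
- For $g_{bc}$, suppose that $v_{bc}\le v_{cb}$. Setting $v_{bc}=\min\{v_{cb}+1,T\}$ raises the argument of $\varphi$ by at least one.

**The agents.** Call a block value *available* if it is the initial value or was returned in an earlier round. Assume for now that the protocol uses only available values, in any combination.

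Consider a call of quality $\xi$ on block $b$ in round $k$. Call the draft of $b$ *usable* if it is consistent and every neighbor $c$ with $L_c\cap L_b\ne\emptyset$ also has $L_c\cap\bar L_b\neq\emptyset$. Let $(L^\circ,t^\circ)$ be the draft if it is usable, and the copy otherwise. The agent does three things.

1. It writes the draft $\big(L^\circ\cup\{k\},\ \min\{t^\circ+\xi,\bar t_b+1\}\big)$.
2. It sets every counter $v_{bc}$ to $k$.
3. It replaces each copy stored at $b$ by the corresponding draft.

By induction, all stamps and counters $v_{bc}$ available before round $k$ are less than $k$. Moreover, every available draft or copy $(L,t)$ for block $b$ satisfies

$$t\le\sum_{j\in L}\xi_b^j,\tag{5}$$

where $\xi^j_b$ is the value of $\xi_b$ in round $j$. In particular, all arguments of $\varphi$ below are less than $T$, and every collision costs at least two.

We check that the agent has the prescribed quality. Steps 2 and 3 are optimal for their fields. An inconsistent draft costs more than any consistent draft together with its collisions. Hence the draft $(\bar L_b,\bar t_b+1)$ completes a best response.

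The agent's draft has the same collisions as this one, because the stamp $k$ occurs nowhere in the base. It also covers at least a $\xi$ fraction of the distance from $t^\circ$ to $\bar t_b+1$. By convexity of $t\mapsto q^t$, its gain falls short of $D_b$ by at most $(1-\xi)R$, where

$$R=u_b\big(\varphi(t^\circ+\bar t_b)-\varphi(2\bar t_b+1)\big)\le1.$$

If the draft is usable, raising $t_b$ to $\bar t_b+1$ gains $R$, so $D_b\ge R$. Otherwise the best response removes an inconsistency or a collision, and $D_b\ge1\ge R$. In both cases the agent gains at least $\xi D_b$.

**Progress of a protocol.** Let

$$Z=\sum_{k=1}^K\max_{I\text{ independent}}\sum_{b\in I}u_b\xi_b^k.$$

If $F(\hat x)<1$, then $\hat x$ has no inconsistency and no collision. The blocks carrying any given stamp thus form an independent set, and (5) gives $\sum_bu_bt_b\le Z$. By Jensen's inequality,

$$F(\hat x)\ge\sum_bu_bq^{2t_b}\ge q^{2Z}.$$

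The bound $F(\hat x)\ge q^{2Z}$ also holds when $F(\hat x)\ge1$. For an affordable protocol, the law of the assignment averaged over the rounds lies in $\mathcal P$. Hence $\mathbb EZ\le K(\rho+1/\nu)$.

**Removing the restriction to available values.** Give every value of every block an independent uniform tag from an alphabet $\Sigma$, and replace $\mathcal X_b$ by $\mathcal X_b\times\Sigma$. A correctly tagged value is read as itself, and any other pair is read as the initial value. This decoding is onto, so Assumptions 1–2 are preserved. Agents attach correct tags.

A *forgery* occurs when the protocol submits or outputs an unavailable value with its correct tag. From the first forgery on, let all agents be exact. Until then, the run coincides with one in which every unavailable value is read as the initial value. In that run the tags of unavailable values are independent of the transcript, so a forgery has probability at most $m(Q+1)/|\Sigma|$.

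The bound on $\mathbb EZ$ holds regardless of forgeries. A second use of Jensen's inequality gives

$$\mathbb EF(\hat x)\ge q^{2K(\rho+1/\nu)}-\frac{m(Q+1)}{|\Sigma|}.$$

Take $\nu$ and $|\Sigma|$ large. ∎

The factor two in the exponent is necessary. A team of $m$ exact agents on a bipartite graph has $\rho=1/2$, and Proposition 1 gives the bound $(1-\mu)^{K-1}$.

**Assignment optimization.** In [1], assignments are matchings, and all that is known of agent $i$ is that its conditional expected gain on block $b$ is at least $\eta_{ib}D_b$. Call a matching *conflict-free* if its blocks form an independent set. Assume that removing a pair from a matching does not raise its cost. Define

$$\rho_0=\max_{p}\ \min_b\ \sum_{\mathcal M}p_{\mathcal M}\sum_{i:(i,b)\in\mathcal M}\eta_{ib},\tag{6}$$

where $p$ ranges over the distributions in $\mathcal P$ supported on conflict-free matchings. This is a linear program.

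**Corollary 9 (Optimal allocation).** *In this model, for $\mu,\varepsilon\le1/2$, the optimal worst-case number of rounds is $\Theta((\mu\rho_0)^{-1}\ln(1/\varepsilon))$. For $n$ agents with $\eta_{ib}=\eta$ and no token budget, it is*

$$\Theta\Big(\frac{\chi_f+m/n}{\mu\eta}\,\ln\frac1\varepsilon\Big).$$

*The implied constants are absolute.*

*Proof.* Draw matchings from a maximizer in (6) and apply all proposals. The gains add, so the expected gap contracts by $1-\mu\rho_0$ per round.

For the lower bound, take the deterministic qualities $\xi_{ib}=\eta_{ib}$. For fixed $u$, restricting each matching to its best independent set preserves $U(p,u)$ and does not raise the cost. The minimax theorem then gives $\rho=\rho_0$. Apply Theorem 8 and $-\ln(1-\mu)\le2\mu$.

For identical agents, the choices $u=w$ and $u_b=1/m$ give $\rho_0\le\eta\min\{1/\chi_f,n/m\}$. Conversely, take an optimal fractional coloring $(\lambda_I)$, and shrink its sets so that each block is covered with weight exactly one. Split each $I$ into $\lceil|I|/n\rceil$ parts of size at most $n$, each with weight $\lambda_I$. The total weight is at most $\chi_f+m/n$. Normalizing gives $\rho_0\ge\eta/(\chi_f+m/n)$. ∎

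For $n\le m$, the guarantee in [1] has $\chi_f\cdot m/n$ in place of $\chi_f+m/n$. Corollary 9 also shows that agents beyond the first $\lceil m/\chi_f\rceil$ improve the worst-case rate by at most a constant factor.

Assigning agents to conflicting blocks can still help when more than their mean quality is known. On a complete graph, suppose that there is one agent per block and that each succeeds independently with probability $\eta$. Keeping a uniformly random successful proposal shows that $\rho\ge(1-(1-\eta)^m)/m$. Conflict-free assignments give only $\eta/m$.

## 6 Conclusion

The fractional chromatic number determines the worst-case round complexity of parallel collaboration under a block error bound. Branching, speculation, repair, and additional single-block agents change it by at most a constant factor. For small $\mu$, they lower the leading constant from $\chi_f$ by at most one. For a general team, verified integration with the right assignments is optimal up to a constant, and its rate is given by the capacity (4).

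Three questions remain open. When $\chi_f<\chi$, the leading constant is known only to within an additive one. Our rounds are synchronous, so calls of widely different durations need a separate analysis. Finally, our search spaces grow with the horizon and the number of calls, and the results do not cover blocks with a fixed small alphabet.

## Appendix A. Proof of Theorem 6

### A.1 Construction

**Parameters.** Fix a spanning tree of $G$, with $\bar m=m-1$ edges. Choose a positive integer $W$ such that every $W_b=Ww_b$ is an integer. Choose $\alpha\in(0,1)$ so small that $\beta=e^{-4\alpha\bar m}$ satisfies $\beta(1-\alpha)(1+\delta)\ge1$. Set

$$\lambda=\frac{(1+\delta)\mu\bar m}{W(1-s/\chi_f)},\qquad r=\lceil\alpha/\lambda\rceil.$$

Choose $\mu_0$ so that $\mu\le\mu_0$ implies

$$\lambda W\le\alpha,\qquad \mu\le\frac35,\qquad\mu\le\frac{\beta(1-e^{-\alpha})^2}{\bar m}.\tag{7}$$

Then $r\ge W$ and $\alpha\le\lambda r\le2\alpha$, so $e^{-2\lambda r\bar m}\ge\beta$. Finally, put

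$$N=sK+1,\quad T=N+m,\quad H=WT+2r\bar m,\quad A=\bar mH+r,\quad \Lambda=4m(e^{2\lambda A}+2m^2),$$

and take $|\Sigma|\ge(Q+1)mT/\delta$.

**Block values.** Block $b$ stores the following data.

- A set $L_b\subseteq[T]$ of claimed *slots*, at most one of which exceeds $N$. The block is *finished* if it claims a slot above $N$.
- For each $\tau\in L_b$, a guess for $\sigma_\tau$ and a walk $(v_1,\dots,v_\tau)$ in $G$ with $v_\tau=b$. If $\tau\le N$, the walk must satisfy $v_i\ne v_j$ whenever $0<|i-j|\le s$.
- For each tree edge $e$ at $b$, an integer number of tokens $y_{b,e}\ge-A$, subject to $\sum_ey_{b,e}=W_b|L_b|$.

These sets of values are finite and do not depend on $\sigma$. In $x^0$ there are no claims and all token counts are zero.

**Violations.** The claim of $b$ on slot $\tau$ is *valid* if its guess is correct and, when $\tau\ge2$, block $v_{\tau-1}$ claims slot $\tau-1$ with a correct guess and with the walk $(v_1,\dots,v_{\tau-1})$.

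A *violation at $\tau$* is an invalid claim on $\tau$, or an edge of $G$ whose two ends both claim $\tau$. Let $V_\tau\le m^2$ be the number of these violations.

**Objective.** The *level* of a tree edge $e=bc$ is $\ell_e=y_{b,e}+y_{c,e}$. The edge is *live* if neither end is finished, and *dead* otherwise. Let $\varphi(\ell)=e^{-\lambda\min\{\ell,H\}}$, which is convex and nonincreasing. Define

$$\Phi=\frac1{\bar m}\sum_{e\text{ live}}\varphi(\ell_e),\qquad F=\Phi+\sum_{\tau=1}^T\Lambda^{T+1-\tau}V_\tau.$$

The objective is pairwise, $F(x^0)=1$, and $0\le\Phi\le e^{2\lambda A}$.

### A.2 Error bound in the presence of a violation

Let $\tau$ be the smallest slot with a violation, and put $P=\Lambda^{T+1-\tau}\ge\Lambda$. At every artifact, $\Phi$ and the penalties for slots above $\tau$ total at most

$$\frac{(e^{2\lambda A}+2m^2)P}{\Lambda}=\frac{P}{4m}.$$

A block that claims $\tau$ can drop this claim and reallocate its tokens. This removes the violations at $\tau$ that involve its claim, and it creates none at slots up to $\tau$. Summing over these blocks gives

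$$\sum_bD_b\ge V_\tau P-\frac P4\ge\frac35\Big(V_\tau P+\frac P4\Big)\ge\mu F.$$

### A.3 Error bound without violations

Now $F=\Phi$, and we may assume that some edge is live. All claims are valid, so each vertex $v_i$ of a stored walk claims slot $i$.

**Adding a claim.** Let $M_b$ be the largest slot claimed by a neighbor of $b$, or zero if there is none. To *advance* $b$, claim slot $M_b+1$ with the correct guess. For its walk, append $b$ to a neighbor's walk for slot $M_b$, or use $(b)$ if $M_b=0$. Put the $W_b$ new tokens on a tree edge at $b$. Whenever this gives a permitted block value, it creates no violation.

Call $b$ *blocked* if it claims a slot greater than $M_b-s$. We use three facts.

(a) *An unfinished block with a finished neighbor can advance, and it becomes finished.* Indeed, $M_b>N$. The vertices in positions $N+1,\dots,M_b$ of the neighbor's walk are distinct finished blocks. There are at most $m-1$ of them, so $M_b+1\le T$.

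(b) *If no block is finished, every unblocked block can advance.* Here $M_b\le N$. The block claims no slot above $M_b-s$, so it is not among the last $s$ vertices of the neighbor's walk. The extended walk is therefore permitted.

(c) *The blocked set has $w$-weight at most $s/\chi_f$.* Adjacent blocked $b,c$ satisfy $0<|\max L_b-\max L_c|<s$. The residues of $\max L_b$ modulo $s$ thus split the blocked set into $s$ independent sets, and (1) applies.

Let $\ell_0$ be the smallest level of a live edge. Then $\Phi\le\varphi(\ell_0)$.

**Case 1: $\ell_0>WT$.** The levels of all tree edges sum to $\sum_bW_b|L_b|\le WT$, so some edge is dead. Since the tree is connected, some block lies on both a live edge and a dead edge. By (a), it can finish, which removes a live edge from $\Phi$. As $\Phi\le\varphi(WT)\le\varphi(H)/\beta$, the gain is at least

$$\frac{\varphi(H)}{\bar m}\ge\frac{\beta\Phi}{\bar m}\ge\mu\Phi.$$

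In the remaining cases, $\ell_0+2r\bar m\le H$. List the live edges by nondecreasing level. Let $E_1$ be the longest initial segment in which consecutive levels differ by at most $2r$. Every $e\in E_1$ has $\ell_e\le\ell_0+2r(\bar m-1)$, and hence

$$\ell_e+2r\le H,\qquad\varphi(\ell_e)\ge\beta\Phi.\tag{8}$$

Also, $\ell_f>\ell_e+2r$ for every $e\in E_1$ and every live edge $f\notin E_1$.

**Case 2: $\ell_0\le WT$ and $E_1$ is not the whole tree.** Call $(b,f)$ a *boundary pair* if $b$ lies on an edge of $E_1$ and on the tree edge $f\notin E_1$. By connectivity, a boundary pair exists.

The levels in $E_1$ sum to the total tokens of their endpoints, which is nonnegative, minus $\sum y_{b,f}$ over the boundary pairs. If every boundary pair had $y_{b,f}<r-A$, these levels would sum to more than $A-r=\bar mH$. This contradicts (8).

Hence some block can move $r$ tokens from an edge $f\notin E_1$ to an edge $e\in E_1$. If $f$ is dead, it contributes nothing to $\Phi$. If it is live, convexity shows that $\varphi(\ell_f)$ rises by at most $\varphi(\ell_e+r)-\varphi(\ell_e+2r)$. By (7) and (8), the gain is at least

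$$\frac{\varphi(\ell_e)-2\varphi(\ell_e+r)+\varphi(\ell_e+2r)}{\bar m}=\frac{\varphi(\ell_e)(1-e^{-\lambda r})^2}{\bar m}\ge\mu\Phi.$$

**Case 3: $\ell_0\le WT$ and $E_1$ is the whole tree.** No block is finished. By (b), an unblocked $b$ can advance and put $W_b\le r$ tokens on an edge $e$. Using (8) and $\lambda W_b\le\alpha$, we get

$$D_b\ge\frac{\varphi(\ell_e)(1-e^{-\lambda W_b})}{\bar m}\ge\frac{\beta(1-\alpha)\lambda W_b}{\bar m}\,\Phi.$$

If advancing finishes $b$, the gain is only larger. By (c),

$$\sum_bD_b\ge\frac{\beta(1-\alpha)\lambda W(1-s/\chi_f)}{\bar m}\,\Phi=\beta(1-\alpha)(1+\delta)\mu\Phi\ge\mu\Phi.$$

This proves (2) at every artifact.

### A.4 Progress of a protocol

We verify the conditions of Lemma 2. Only the validity of claims depends on $\sigma$. Let $x$ be $a$-blind.

**Evaluations.** All claims above $a$ are invalid, and the others involve only $\sigma_1,\dots,\sigma_a$.

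**Exhaustive agents.** A valid claim on a slot $\tau\ge a+2$ requires two different blocks to hold correct guesses above $a$. This is impossible when only one block of $x$ is changed. The answer therefore involves only $\sigma_1,\dots,\sigma_{a+1}$.

**$s$-block agents.** Let $a\le s(K-1)$, and let $z$ minimize $F$ among the artifacts that agree with $x$ outside $S$, where $|S|\le s$.

First, every claim above $a$ held by a block of $S$ is valid in $z$. Otherwise, drop all claims above $a$ in $S$ and reallocate the tokens. This creates no violation, because claims above $a$ outside $S$ are already invalid. It saves a penalty of at least $\Lambda>e^{2\lambda A}$, which contradicts minimality.

Next, a valid claim on a slot $\tau\ge a+2$ has a predecessor with a correct guess above $a$. That predecessor lies in $S$, so its claim is valid as well. Suppose that $S$ held a slot above $a+s$. Following predecessors would give a claim on slot $a+s+1\le N$ whose walk has $v_{a+1},\dots,v_{a+s+1}\in S$. These $s+1$ vertices are distinct, which is impossible.

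Thus every minimizer lies among the candidates in which $S$ claims no slot above $a+s$. On these candidates, $F$ can be computed from $\sigma_1,\dots,\sigma_{a+s}$. The same is then true of the first minimizer.

**Conclusion.** By Lemma 2, $\hat x$ is $sK$-blind with probability at least $1-\delta$. Consider this event. If $\hat x$ has a violation, then $F(\hat x)\ge\Lambda\ge1$.

Otherwise all claimed slots are at most $sK$, so every tree edge is live. Each slot is claimed by an independent set, and (1) gives $\sum_e\ell_e\le sKW/\chi_f$. Since $\varphi(\ell)\ge e^{-\lambda\ell}$, Jensen's inequality yields

$$\Delta(\hat x)=F(\hat x)\ge\exp\Big(-\frac{\lambda sKW}{\bar m\chi_f}\Big)=\exp\Big(-(1+\delta)\frac{\mu sK}{\chi_f-s}\Big).\qquad∎$$
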